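# Local Causal Structure Learning with Latent Variables: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The MMB-by-MMB algorithm of Xie et al. (2024) explores one Markov blanket at a time. Its main theorem says that it returns the edges at a target variable exactly as they appear in the global partial ancestral graph. We show that this theorem is false as printed: on two eight-variable models, the algorithm receives the same test results and stops, although the correct answers differ. We then tighten one stop rule and prove the full conclusion under the original assumptions. The proof consists of one argument about paths and two inductions along a run of the standard orientation rules. It also shows that, if each local graph is fully oriented, the original stop rule loses no adjacency and no arrowhead at the target.

## 1 Introduction

When some common causes are unmeasured, conditional independence tests determine a causal structure up to its partial ancestral graph (PAG). The FCI algorithm with the rules of Zhang (2008) computes this graph, but it examines every variable. For a single target T, a smaller search is desirable.

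Xie et al. (2024) proposed MMB-by-MMB for this purpose. Their Theorem 4, as they explain it, asserts that with oracle tests the output agrees with the PAG on all edges at T. Its proof rests on their stop rule R3, which they justify by observing that deleting leaves preserves the distribution of the remaining variables. However, a deleted variable can still carry information about orientations. We show that the printed statement fails, so the algorithm must change before any proof is possible.

Our contributions are the following.

1. We give a counterexample that no improvement of the orientation step can repair (Proposition 1).
2. We prove the full conclusion, with no added assumption on the model, for two repaired versions (Theorem 4(a) and (b)). One changes only R3. The other changes R3 less and also orients the local graphs.
3. We show that, with oriented local graphs, the printed R3 can lose only tails (Theorem 4(c)).

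The proof manipulates no distributions and constructs no equivalent graphs. It uses no result of Xie et al., and the results it cites are standard facts about ancestral graphs, unrelated to stopping a local search.

## 2 Related Works

**Local structure learning.** The blanket-by-blanket scheme is due to Wang et al. (2014). Zheng et al. (2024) analyze a version without latent variables, checking Meek's rules inductively. Li et al. (2026a) treat selection bias, a setting about which we make no claim.

The closest work is Li et al. (2026b), which allows cycles. Copying marks from a local PAG, and the soundness of doing so, appear there. Our Theorem 1 is close to their Theorems 1 and 2 and to those of Xie et al. Our counterexample also contradicts their completeness theorem (Remark 1), and we know of no earlier valid proof of the result below. Liu et al. (2026) give examples in which R3 loses information in a procedure that combines interventional datasets. Our example concerns the original observational theorem.

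**Global structure learning.** We rely on Richardson and Spirtes (2002) and Zhang (2007, 2008). The separation argument for discriminating paths is standard (see Ali et al., 2009). Tracing each arrowhead to a small configuration recalls the protected arrows of Andersson et al. (1997). Theorem 2 was suggested by the conditions for changing a single mark in Zhang and Spirtes (2005) and Tian (2005), although its proof does not use them.

**Markov blanket learning.** As in Xie et al., blankets are found by total conditioning (Pellet and Elisseeff, 2008).

## 3 Preliminaries

### 3.1 Graph Terminology and Notations

**Ancestral graphs.** A *MAG* has edges → and ↔, and no edge has an arrowhead at an ancestor of its other endpoint. It is also *maximal*: two vertices are adjacent whenever they are joined by an *inducing path*, that is, a path whose inner vertices are all colliders and ancestors of an endpoint. We write [M] for the class of MAGs with the same m-separations as M.

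A *mark* is a tail or an arrowhead. The *PAG* of M shows the marks common to [M] and has circles (∘) elsewhere. The symbol ∗ stands for a mark or a circle.

A path V₀, …, Vₙ is *uncovered* if Vᵢ₋₁ and Vᵢ₊₁ are never adjacent. It is *potentially directed* (p.d.) if no edge VᵢVᵢ₊₁ has an arrowhead at Vᵢ. A *V-structure* is an uncovered path A ∗→ C ←∗ B. A path S, Q₁, …, Qₖ, A, C with k ≥ 1 is *discriminating* if S and C are nonadjacent and each Qᵢ is a collider on the path and a parent of C.

**Markov blanket.** Let K(X) consist of X, its children, and all vertices reachable from these along bidirected edges. Put

MMB⁺(X) = K(X) ∪ Pa(K(X)),  MMB(X) = MMB⁺(X) ∖ {X}.

This is the usual blanket: Y ∈ MMB(X) exactly when X and Y are m-connected given all other vertices. In particular, the relation is symmetric.

**Orientation rules.** We keep Zhang's numbering but use the letter Z.

- **Z0.** If A, C, B is an uncovered path and the separating set of A and B omits C, orient A ∗→ C ←∗ B.
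- **Z1.** If B ∗→ A ∘–∗ C with B, C nonadjacent, orient A → C.
- **Z2.** If A ∗–∘ C, and A ∗→ B → C (first form) or A → B ∗→ C (second form), orient A ∗→ C.
- **Z3.** If A ∗–∘ C, B ∗→ C ←∗ B′ and B ∗–∘ A ∘–∗ B′ with B, B′ nonadjacent, orient A ∗→ C.
- **Z4.** If S, Q₁, …, Qₖ, A, C is discriminating and A ∘–∗ C, orient A → C when the separating set of S and C contains A. Otherwise orient Qₖ ↔ A ↔ C.

The remaining rules turn A ∘→ C into A → C under the following conditions.

- **Z8.** A → B → C.
- **Z9.** There is an uncovered p.d. path A, B, …, C with B, C distinct and nonadjacent.
- **Z10.** B → C ← B′, and there are uncovered p.d. paths from A to B and to B′ whose second vertices are distinct and nonadjacent.

**Standard facts.** We use three published results.

- **F1** (Richardson and Spirtes, 2002, Section 4). For each vertex set W, there is a MAG M_W on W whose m-separations are those of M within W. Vertices A, B are adjacent in M_W exactly when M has a path between them whose non-colliders lie outside W and whose colliders are ancestors of A or B. The edge has a tail at A exactly when A is an ancestor of B in M. Also, nonadjacent vertices A, B of any MAG are m-separated by An({A, B}) ∖ {A, B}.
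- **F2** (Zhang, 2007, 2008). The PAG is obtained from the skeleton, with circles everywhere, by exhausting Z0, then Z1–Z4, then Z8–Z10.
- **F3** (Zhang, 2008, Lemma A.1). If a PAG contains A ∗→ B ∘–∗ C, it contains A ∗→ C.

### 3.2 Problem Definition

We make the assumptions of Xie et al.: an acyclic causal model with arbitrary latent variables, no selection bias, the Markov and faithfulness conditions, and oracle tests. The tests therefore report m-separation in a MAG M on the observed variables **O**. Let G be its PAG.

**Goal.** Given T ∈ **O**, recover the edges of G at T, including both ends of each edge.

## 4 MMB-by-MMB Algorithm

The algorithm starts with an empty graph P and a Waitlist containing T. Each round processes the head X of the Waitlist.

1. Find MMB(X) by testing X against each other variable given all the rest.
2. Obtain a graph L_X on MMB⁺(X). If MMB⁺(X) ⊆ MMB⁺(Y) for some done Y, restrict L_Y. Otherwise, if all of MMB(X) is done, restrict P. Otherwise, learn the skeleton and V-structures of the marginal MAG on MMB⁺(X).
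3. Add to P the edges of L_X at X and its V-structures containing X.
4. Exhaust the orientation rules on P, starting with Z0.
5. Declare X *done*, remove it from the Waitlist, and append its neighbors that are neither done nor waiting.

An edge missing from P may simply be unexplored. In step 4, a pair therefore counts as nonadjacent only if it is *certified*, meaning that some test has separated it.

An *exit path* is a path of P from T to a vertex that is not done. A *forward edge* on a path from T is an edge U ∗→ V with U preceding V. The printed algorithm stops when one of the following holds.

- **R1.** No edge at T has a circle.
- **R2.** The Waitlist is empty.
- **R3.** Every exit path whose first edge has a circle contains a forward edge.

We also consider an optional step that needs no further tests.

**Local orientation.** Each graph learned in step 2 is completed to a PAG by F2, and step 3 copies the edges at X with their marks.

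**Basic idea.** We compare P with a global run of F2. If P lacks a mark in a suitable region around T, consider the first such mark that the global run places. Either its premises are already in P, or a single blanket reveals it. All proofs of theorems are in Appendix A.

### 4.1 Principle of the Algorithm

The argument answers three questions.

- **Q1.** Which locally learned edges are real?
- **Q2.** Which arrowheads are always visible locally?
- **Q3.** When can unexplored vertices be ignored?

**Theorem 1 (Local Edges).** *Let W ⊇ MMB⁺(X). An edge of M_W that is incident to X, or has an arrowhead at a vertex of K(X), is an edge of M.*

Conversely, every edge of M within W is an edge of M_W, by F1. We turn to Q2.

**Theorem 2 (Local Arrowheads).** *Let W ⊇ MMB⁺(X), and let A ↔ C be an edge of M within K(X). If G has A ∗→ C, then so does the PAG of M_W.*

For Q3, call a set D of done vertices *closed* if every edge of P leaving D has an arrowhead at its outer end.

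**Theorem 3 (Closed Sets).** *Use local orientation. If D is closed at the end of a round, then P and G agree on every edge with both ends in D.*

The theorem says nothing about a tail on an edge leaving D. The next result shows that such a tail can be missed.

**Proposition 1 (Failure of R3).** *Theorem 4 of Xie et al. (2024) is false, with or without local orientation.*

*Proof.* Let M₁ have the edges

S → Aᵢ and T ↔ Aᵢ ↔ Y for i = 1, 2,

T → V₁ → V₂ → V₃ → Y,  T → Y,  V₁ → Y.

Obtain M₂ by replacing V₁ → V₂ → V₃ with V₁ → V₃, leaving V₂ isolated. Both graphs are ancestral. The only collider with a child is T on A₁ ↔ T ↔ A₂, and the Aᵢ are childless and not descendants of T. Hence both graphs are maximal. To realize them faithfully, replace each bidirected edge by a latent common parent and take generic linear Gaussian parameters.

In both models MMB⁺(T) = **O** ∖ {V₂}, and the marginal MAG on this set is M₂ without V₂. Every test of the first round thus has the same result in both. The V-structures

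A₁ ∗→ T ←∗ A₂,  T ∗→ Aᵢ ←∗ S,  T ∗→ Y ←∗ V₃

are recorded, and Z1 gives T → V₁. All edges at T are now forward edges, so the algorithm stops with the same output in both models.

The correct outputs differ. In every member of [M₁], the arrowhead A₁ ∗→ T propagates through the non-colliders of the uncovered path A₁, T, V₁, V₂, V₃, Y. So T is an ancestor of Y, and the PAG has T → Y.

For M₂, suppose F2 places a tail on an edge into Y, and consider the first such tail. It is at T, V₁ or V₃. Rules Z4, Z8 and Z10 need an earlier directed edge into Y. Rules Z1 and Z9 need a neighbor of T, V₁ or V₃ that is distinct from and nonadjacent to Y, and there is none. Hence this PAG has T ∘→ Y. ∎

**Remark 1.** Since the test results coincide, no further orientation procedure can repair the failure. The example also applies to Algorithm 1 and Theorem 4 of Li et al. (2026b). That algorithm stops when no unprocessed vertex has a potentially anterior path to T, which happens here after the first round.

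### 4.2 The Corrected Sequential Approach

We replace R3 by one of two rules. Both inspect all exit paths.

- **R3′.** Every exit path contains a forward edge that is not of the form T ∘→ V.
- **R3″.** Every exit path contains a forward edge without a circle.

**Theorem 4 (Correctness).** *Under the assumptions of Section 3.2, each version below terminates. Its output P has the same neighbors of T as G, and every mark of P is a mark of G. Moreover:*

*(a) With local orientation and the stop rules R1, R2, R3′, the edges at T are identical in P and G.*

*(b) With steps 1–5 unchanged and the stop rules R1, R2, R3″, the edges at T are identical in P and G.*

*(c) With local orientation and the printed rules R1, R2, R3, the edges at T have the same arrowheads in P and G.*

Parts (a) and (b) give the full conclusion claimed by Xie et al. In part (c), the potential parents and potential children of T are still exactly right. The only possible discrepancy is ∘→ in place of →.

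**Example 1.** Local orientation cannot be dropped from (a) or (c). Let M be

S → Q₁ ↔ Q₂ ↔ X ↔ C,  Q₁ → C,  Q₂ → C,  X → T.

The discriminating path S, Q₁, Q₂, X, C puts an arrowhead at X in G, and Z1 then gives X → T. With V-structures alone, processing T and X leaves T ∘–∘ X, X ∘→ Q₂ and X ∘→ C. Both R3 and R3′ stop there.

### 4.3 Complexity

Neither repair changes the tests made in a round. The cost analysis of Xie et al. in terms of the number r of rounds is therefore unaffected, although r can increase.

## 5 Conclusion and Further Work

MMB-by-MMB is correct once R3 is tightened, and the proof amounts to following the global orientation rules inside a closed set. The printed R3 exempts exit paths that begin with a fully oriented edge T ← V. We have not determined whether R3′ can keep this exemption.

## References

- Ali, R. A., Richardson, T. S., and Spirtes, P. (2009). Markov equivalence for ancestral graphs. *Annals of Statistics* 37.
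- Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.
- Li, Z., Zhang, H., Wang, R., Cai, R., Zhang, K., and Xie, F. (2026a). Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866.
- Li, Z., Xie, F., Zhang, H., Chen, M., Guo, X., Zhang, H., and Zhou, S. (2026b). Local constraint-based causal discovery in the presence of cycles and latent variables. arXiv:2612.36205.
- Liu, X., Li, Z., Xie, F., Zeng, Y., Zhang, H., Zhang, K., and Cai, R. (2026). Local causal discovery from multiple interventional datasets with latent variables. arXiv:2612.10686.
- Pellet, J.-P., and Elisseeff, A. (2008). Using Markov blankets for causal structure learning. *JMLR* 9.
- Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
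- Tian, J. (2005). Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*.
- Wang, C., Zhou, Y., Zhao, Q., and Geng, Z. (2014). Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis* 77.
- Xie, F., Li, Z., Wu, P., Zeng, Y., Liu, C., and Geng, Z. (2024). Local causal structure learning in the presence of latent variables. *ICML*. arXiv:2405.16225.
- Zhang, J. (2007). A characterization of Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*. arXiv:1206.5282.
- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
- Zhang, J., and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.
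- Zheng, Q., Liu, Y., and He, Y. (2024). Local causal discovery with background knowledge. arXiv:2408.07890.

## A Proofs

Fix one run of F2 that produces G, and call it the *global run*. We record the collider outcome of Z4 as three steps. First Z4 places C ∗→ A. Then Z2 places the other two arrowheads, using A ∗→ Qₖ → C and Qₖ → C ∗→ A.

We use two observations.

**(O1)** *If the global run places A ∗→ C by Z3 or by the second form of Z2, then some B has A → B in M, with B ∗→ C placed earlier.*

For Z2 this is the premise. For Z3, rule Z0 left circles at A, so A is a non-collider between B and B′. It is therefore a parent of one of them, which we name B.

**(O2)** *Let L be the PAG of a MAG N, and let A, B, C be pairwise adjacent. Then L has A ∗→ C if either A ∗→ B in L and B → C in N, or A → B in N and B ∗→ C in L.*

In the first case, the edge BC has a tail or a circle at B in L. With a tail, C is an ancestor of A in no member of [N]. With a circle, apply F3. In the second case, a tail at C on AC would make C an ancestor of B, contradicting B ∗→ C. A circle there would give B ∗→ A by F3, contradicting A → B.

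### A.1 Proof of Theorem 1

Write K = K(X). Let the edge be AB, where either A = X, or A ∈ K and the edge has an arrowhead at A. Take a path A = V₀, …, Vₙ = B of M as in F1.

If the path starts with A → V₁, follow its directed edges until reaching B or a collider. By acyclicity such a collider is not an ancestor of A, so it is an ancestor of B. Thus A is an ancestor of B, the edge has a tail at A, and so A = X.

The first edge is therefore X → V₁, or V₀ ←∗ V₁ with V₀ ∈ K. In either case V₁ ∈ K ∪ Pa(K) ⊆ W. If V₁ is an inner vertex, it must then be a collider. Hence V₁ ∈ K and V₁ ←∗ V₂. Repeating this step shows that every inner vertex is a collider. The path is inducing, so A and B are adjacent in M. The marks agree by F1. ∎

### A.2 Proof of Theorem 2

Write K = K(X), and let L be the PAG of M_W. Among the arrowheads on bidirected edges of M within K, suppose A ∗→ C is the first that the global run places and L lacks. Rule Z1 and the non-collider outcome of Z4 produce directed edges, so two cases remain.

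**Z2 or Z3.** By (O1), some B satisfies one of the following:

- A ∗→ B was placed earlier, and B → C in M;
- B ∗→ C was placed earlier, and A → B in M.

Since A is not an ancestor of C, the edge carrying the earlier arrowhead is bidirected in M. Hence B ∈ K, and L has that arrowhead by minimality. Now (O2) gives A ∗→ C in L, a contradiction.

**Z0 or Z4.** Here M contains a path

S ∗→ Q₁ ↔ ⋯ ↔ Qₖ ↔ C ↔ A,

with S, A nonadjacent and every Qᵢ → A. For Z0 we have k = 0, and the path is S ∗→ C ↔ A. All its vertices lie in W.

If the first edge is bidirected, then S ∈ K. If it is directed, then A is not an ancestor of S. Either way, an edge SA of M_W would have an arrowhead in K. By Theorem 1, S and A are nonadjacent in M_W.

Consider any set that m-separates S and A. If it contains Q₁, …, Qᵢ₋₁, it must contain Qᵢ in order to block S, Q₁, …, Qᵢ, A. So it contains every Qᵢ, and it must then omit C to block the displayed path. In each member of [M_W], however, S and A are separated by their other ancestors (F1). Thus C is an ancestor of A in no member, and L has A ∗→ C, a contradiction. ∎

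### A.3 Proof of Theorem 3

We first record what P contains. Call a done vertex X *fresh* if L_X was not obtained by restricting P. Step 2 and the symmetry of blankets give the following.

**(O3)** *If Y ∈ MMB(X) and at least one of X, Y is done, then the one processed first is fresh.*

In particular, when L_X is restricted from L_Y, the vertex Y is fresh. By induction, every fresh L_X is the restriction of a graph learned from M_W for some W ⊇ MMB⁺(X).

**Lemma 1.** *After every round, the following hold.*

1. *Every edge and mark of P belongs to G, and every tail of P faces an arrowhead.*
2. *Every pair containing a done vertex is either adjacent in P or certified.*
3. *With local orientation, P has every arrowhead of G that lies on a bidirected edge of M with a done endpoint.*

*Proof.* (1) Step 3 adds something only if X is fresh. Each copied edge is incident to X, or points into a vertex C with X ∗→ C, so that C ∈ K(X). Theorem 1 shows that it is an edge of M. Each copied mark is common to [M_W]. For every M′ ∈ [M] it thus occurs in M′_W, and hence in M′ by F1.

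In step 4, Z0 is sound. Once it is exhausted, any triple of P with certified endpoints that is not marked as a collider is a non-collider throughout [M]. The usual justifications of the other rules then apply in each member of [M]:

- Z1 follows from the non-collider at A, and Z2 and Z8 follow from ancestrality.
- In Z3, A is a parent of B or B′, so C is not an ancestor of A.
- In Z4, a separating set contains every Qᵢ, so it contains A exactly when A is a non-collider. Ancestrality gives the remaining marks.
- In Z9 and Z10, the non-collider at A starts a directed path to C.

Tails enter P only as parts of directed edges.

(2) Let X be done. If Y ∉ MMB⁺(X), step 1 certified the pair. If Y ∈ MMB(X), one of the two is fresh by (O3), and Theorem 1 shows that its local graph decides their adjacency correctly.

(3) By (O3), some endpoint X is fresh, and both endpoints lie in K(X). Theorem 2 puts the arrowhead in L_X, and step 3 copies it. ∎

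*Proof of Theorem 3.* We begin with two facts about the boundary of D. They are the only places where local orientation is used.

**(B1)** *P has every arrowhead of G on an edge leaving D.*

The outer arrowhead is present because D is closed. If G also has the inner one, the edge is bidirected and Lemma 1(3) applies.

**(B2)** *Let A, C ∈ D be adjacent and B ∉ D. If A → B in M and B ∗→ C in G, then A ∗→ C in P.*

Since D is closed, B ↔ C in M. By (O3), some X ∈ {A, C} is fresh, and in either case B, C ∈ K(X). Theorem 2 gives B ∗→ C in L_X. Then (O2) gives A ∗→ C in L_X, and step 3 copies this mark.

Now suppose the theorem fails. Take the first mark that the global run places on an edge AC inside D and that P lacks. By Lemma 1, (B1) and minimality:

- every pair meeting D is adjacent in P or certified;
- P has every earlier arrowhead on an edge meeting D;
- P has every earlier tail on an edge inside D.

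By Lemma 1(1), P also has the circle on AC that the rule requires. Moreover, a p.d. path of G that ends in D lies in D, since it cannot enter a closed set. We go through the rules in the notation of Section 3.1.

**Z0 and Z1.** Every edge and nonadjacent pair in the premise meets {A, C}, and no tail is required. So the rule applies to P.

**Z4 and the first form of Z2.** The vertices Qᵢ, or B, are parents of C in G and so lie in D. The only other vertex is S, which contributes the arrowhead S ∗→ Q₁ and the pair S, C. So the rule applies to P.

**Z8–Z10.** At this stage the global run has placed all its arrowheads, so the paths in the premise are p.d. in G. They lead to C or to parents of C, and hence lie in D. They are p.d. in P by Lemma 1(1). So the rule applies to P.

**Z3 and the second form of Z2.** Take B from (O1). By (B2), B ∈ D, since otherwise P would have the mark. In the case of Z2, the rule now applies to P.

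In the case of Z3, the pair B, B′ is certified and P has B ∗→ C ←∗ B′. If AB and AB′ both have circles at A in P, then Z3 applies. They cannot both have arrowheads there, because A → B in M. They cannot have one arrowhead and one circle, because Z1 is exhausted. In the remaining case one of them is directed out of A, and Z2 applies.

In every case some rule can still change P. This contradicts step 4. ∎

### A.4 Proof of Theorem 4

Each round makes a new vertex done, so the algorithm terminates. Since T is done, Lemma 1 shows that its neighbors and all marks of P are correct. In particular, an edge of P without circles agrees with G, which settles a stop by R1. Under R2 there are no exit paths, so R3, R3′ and R3″ all hold. It remains to treat these three rules.

**(a)** Let D consist of the vertices reachable from T along paths of P that have no forward edge, except possibly a first edge T ∘→ V. By R3′, all of D is done. An edge leaving D cannot extend such a path. It therefore has an arrowhead at its outer end, and it has no circle if it is incident to T. So D is closed, and each edge at T either has no circle or lies inside D. Apply Theorem 3.

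**(b)** Let D consist of the vertices reachable from T along paths on which every forward edge has a circle. By R3″, all of D is done. Each edge leaving D has an outer arrowhead and no circle, so it agrees with G. Hence (B1) is immediate, and (B2) is an instance of Z2 in P. The rest of the proof of Theorem 3 applies unchanged, so the edges inside D also agree with G.

**(c)** Suppose an edge at T has an arrowhead in P. If G has a second one, the edge is bidirected and Lemma 1(3) supplies it. So we need only consider an edge T ∘–∘ C of P.

Let D consist of T and the vertices reachable from T along paths that have no forward edge and whose first edge has a circle. Then C ∈ D, and all of D is done by R3. An edge leaving D has an arrowhead at its outer end unless it has the form V → T.

Suppose such an edge V → T exists. If V and C are nonadjacent, the pair is certified, and Z1 applies to V → T ∘–∘ C. If they are adjacent, their edge leaves D at C, so P has C ∗→ V → T and Z2 applies. Both cases contradict step 4. Hence D is closed, and Theorem 3 gives T ∘–∘ C in G. ∎
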